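# A SHORT PROOF OF STRONG CONVERGENCE WITH DIMINISHING STEP-SIZES FOR STRONGLY MONOTONE INCLUSIONS IN 2-UNIFORMLY CONVEX AND UNIFORMLY SMOOTH SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adamu, Ozsahin, Ibrahim and Sunthrayuth proved strong convergence of a reflected splitting method with diminishing and non-summable step-sizes in 2-uniformly convex and uniformly smooth Banach spaces. Their method finds a zero of the sum of a maximal monotone operator, a strongly monotone Lipschitz operator and a cocoercive operator. We give a short proof of their theorem under the same hypotheses. The iteration is read as a proximal point step for the whole sum, with an error that a single estimate shows to be negligible. The argument needs no cancellation from the reflection term, no cocoercivity estimate and no preliminary bound on the iterates.

*2020 Mathematics Subject Classification:* 47H05, 47J25, 49M27.

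*Keywords:* Monotone inclusion, proximal point algorithm, diminishing step-size, strong convergence.

## 1. Introduction

We begin with terminology. Throughout, $E\ne\{0\}$ is a real Banach space and $E^*$ is its dual. An operator $A:E\to 2^{E^*}$ is *$\eta$-strongly monotone*, where $\eta>0$, if
$$\langle x-y,u-v\rangle\ge\eta\|x-y\|^2\quad\text{whenever } u\in Ax,\ v\in Ay.$$
It is *monotone* if this holds with $\eta=0$, and *maximal monotone* if in addition its graph lies in no larger monotone graph. An operator $N:E\to E^*$ is *$\mu$-cocoercive*, or *$\mu$-inverse strongly monotone*, where $\mu>0$, if
$$\langle x-y,Nx-Ny\rangle\ge\mu\|Nx-Ny\|^2\quad\text{for all }x,y\in E.$$
Such an operator is plainly monotone and $\frac1\mu$-Lipschitz.

Given $L:E\to2^{E^*}$ and $M,N:E\to E^*$, we are concerned with the problem
$$\text{find } p\in E \text{ with } 0\in(L+M+N)p. \tag{1.1}$$
The proximal point algorithm [13] would require the resolvent of the whole sum, which splitting methods avoid. In Hilbert spaces, Davis and Yin [5] gave a splitting method with two resolvents per step. Malitsky and Tam [11] gave one with a single resolvent,
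$$x_{n+1}=(I+\lambda L)^{-1}\big(x_n-\lambda Mx_n-\lambda(Mx_n-Mx_{n-1})-\lambda Nx_n\big). \tag{1.2}$$
Here $L$ is maximal monotone, $M$ is monotone and Lipschitz, $N$ is cocoercive, and the admissible $\lambda$ depend on the constants of $M$ and $N$.

When $M$ is strongly monotone, Hieu, Vy and Quy [6] removed this dependence by taking step-sizes with $\lambda_n\to0$ and $\sum\lambda_n=\infty$. Such step-sizes had been used for variational inequalities by Khanh and Vuong [10]. Adamu, Ozsahin, Ibrahim and Sunthrayuth [1, Theorem 3.2] carried the result of [6] over to 2-uniformly convex and uniformly smooth spaces. Other strong convergence results for two-operator splitting in Banach spaces, under assumptions of strong monotonicity type, appear in [7, 8].

**Remark 1.1.** The proof in [1], the only one we know for the Banach space theorem, follows the pattern of [11, Lemma 2.4]. With $\gamma$ the Lipschitz constant of $M$ and $\phi$ as in Section 2, it is built on
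$$\Theta_n=\phi(p,x_n)+\gamma\lambda_{n-1}\|x_n-x_{n-1}\|^2+2\lambda_{n-1}\langle x_n-p,Mx_{n-1}-Mx_n\rangle. \tag{1.3}$$
The forward term in $M$ and the reflection term are each split so that the last summand telescopes, and $N$ is treated separately by cocoercivity. Since that summand has no sign, one must then bound $\Theta_n$ from below, deduce that $\{x_n\}$ is bounded, and show that the summand tends to zero.

**Question A.** Can the theorem of [1] be proved without this cancellation and the estimates that it entails?

We show that it can. We regard each iteration as an inexact proximal point step for $L+M+N$, and put the reflection term into the error. An exact step would decrease $\phi(p,x_n)$ by at least a fixed multiple of
$$s_{n+1}=\|x_{n+1}-x_n\|^2+\lambda_n\|x_{n+1}-p\|^2 .$$
The error costs only $o(s_n+s_{n+1})$, and this one observation proves the theorem.

The viewpoint has precedents. Errors measured against the length of the step go back to Rockafellar [13]. Reflected (optimistic) methods were analysed as approximate proximal point methods by Mokhtari, Ozdaglar and Pattathil [12], and with Bregman distances by Jiang and Mokhtari [9]. Our last step, from $\sum\lambda_n=\infty$ to a convergent subsequence and then to the whole sequence, is the usual one and is also used in [1]. What we add is the estimate (3.4), which replaces all the steps listed in Remark 1.1.

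## 2. Preliminaries

From now on $E$ is 2-uniformly convex and uniformly smooth.

**Definition 2.1.** The space $E$ is *2-uniformly convex* if its modulus of convexity is bounded below by a positive multiple of $\varepsilon^2$. In other words, there is $\kappa\in(0,\frac12]$ such that
$$\|u+v\|\le2-\kappa\|u-v\|^2\quad\text{whenever }\|u\|=\|v\|=1. \tag{2.1}$$

Such a space is reflexive. Since $E$ is uniformly smooth, the conditions $\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2$ define a single-valued, homogeneous and norm-continuous map $J:E\to E^*$, the *normalized duality map*.

**Definition 2.2.** As in [2], put $\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2$ for $x,y\in E$.

The function $\phi$ is continuous, and $\phi(x,x)=0$. The next two facts are well known (see [2, 3]). We prove them from the definitions so that no part of the convergence argument rests on a citation.

**Lemma 2.3.** *For all $p,x,y\in E$,*
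$$2\langle y-p,Jx-Jy\rangle=\phi(p,x)-\phi(p,y)-\phi(y,x), \tag{2.2}$$
$$\phi(x,y)\ge\kappa\|x-y\|^2. \tag{2.3}$$

*Proof.* Both sides of (2.2) expand to $2\langle y-p,Jx\rangle+2\langle p,Jy\rangle-2\|y\|^2$.

For (2.3), write $x=ru$ and $y=tv$ with $r,t\ge0$ and $\|u\|=\|v\|=1$. By (2.1),
$$1+\langle u,Jv\rangle=\langle u+v,Jv\rangle\le2-\kappa\|u-v\|^2,$$
and therefore
$$\phi(x,y)=(r-t)^2+2rt\big(1-\langle u,Jv\rangle\big)\ge(r-t)^2+2\kappa rt\|u-v\|^2.$$
Also $\|x-y\|\le|r-t|+\min\{r,t\}\|u-v\|$, so $\|x-y\|^2\le2(r-t)^2+2rt\|u-v\|^2$. Since $2\kappa\le1$, (2.3) follows. □

The following special case of Browder's surjectivity theorem serves only to show that the iterates and the solution exist. Both are presupposed in the proof in [1].

**Lemma 2.4.** ([4]; see also [14, Theorem 32.A]) *Let $L:E\to2^{E^*}$ be maximal monotone, and let $F:E\to E^*$ be continuous, strongly monotone and bounded on bounded sets. Then every $f\in E^*$ belongs to $(L+F)x$ for exactly one $x\in E$.*

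Taking $p=x$ in (2.2) and using (2.3) shows that $J$ is strongly monotone. Hence $(J+\lambda L)^{-1}:E^*\to E$ is single-valued and everywhere defined for each $\lambda>0$.

## 3. Main result

We state the method of [1] without its stopping test, since the theorem concerns the infinite sequence.

**Algorithm 3.1.** ([1])

**Step 0.** Fix $x_0,x_1\in E$ and $\{\lambda_n\}_{n\ge0}\subset(0,1)$ with $\lambda_n\to0$ and $\sum\lambda_n=\infty$.

**Step 1.** For $n=1,2,\dots$, put
$$x_{n+1}=(J+\lambda_nL)^{-1}\big(Jx_n-\lambda_nMx_n-\lambda_{n-1}(Mx_n-Mx_{n-1})-\lambda_nNx_n\big). \tag{3.1}$$

**Theorem 3.2.** ([1, Theorem 3.2]) *Suppose that the real Banach space $E$ is 2-uniformly convex and uniformly smooth, $L:E\to2^{E^*}$ is maximal monotone, $M:E\to E^*$ is $\eta$-strongly monotone and $\gamma$-Lipschitz, and $N:E\to E^*$ is $\mu$-inverse strongly monotone. Then (1.1) has a unique solution $p$, and every sequence $\{x_n\}$ produced by Algorithm 3.1 converges to $p$ in norm.*

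*Proof.* The operator $F=M+N$ is $\eta$-strongly monotone, and both $F$ and $M$ are $K$-Lipschitz with $K=\gamma+\frac1\mu$. Lemma 2.4 gives the unique solution $p$. Put $c=\frac13\min\{\kappa,2\eta\}$ and, for $n\ge1$,
$$a_n=\|x_n-p\|,\qquad d_n=\|x_n-x_{n-1}\|,\qquad s_n=d_n^2+\lambda_{n-1}a_n^2.$$

Equation (3.1) says that
$$Jx_n-Jx_{n+1}+e_n\in\lambda_n(L+F)x_{n+1}, \tag{3.2}$$
where $e_n=\lambda_n(Fx_{n+1}-Fx_n)-\lambda_{n-1}(Mx_n-Mx_{n-1})$. Since $L+F$ is $\eta$-strongly monotone and $0\in(L+F)p$,
$$\eta\lambda_na_{n+1}^2\le\langle x_{n+1}-p,Jx_n-Jx_{n+1}\rangle+\|e_n\|a_{n+1}.$$
Doubling this and applying Lemma 2.3, we obtain
$$\phi(p,x_{n+1})+3c\,s_{n+1}\le\phi(p,x_n)+2\|e_n\|a_{n+1}. \tag{3.3}$$

Now $\|e_n\|\le K(\lambda_nd_{n+1}+\lambda_{n-1}d_n)$ and $a_{n+1}\le a_n+d_{n+1}$. Hence, by the inequality $2\alpha\beta\le\alpha^2+\beta^2$,
$$
\begin{aligned}
2\|e_n\|a_{n+1}&\le K\big(2\lambda_nd_{n+1}a_{n+1}+2\lambda_{n-1}d_na_n+2\lambda_{n-1}d_nd_{n+1}\big)\\
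&\le K\big(\sqrt{\lambda_n}\,s_{n+1}+\sqrt{\lambda_{n-1}}\,s_n+\lambda_{n-1}(s_n+s_{n+1})\big).
\end{aligned}\tag{3.4}
$$
Since $\lambda_n\to0$, this is at most $c(s_n+s_{n+1})$ for all large $n$. By (3.3), the nonnegative numbers $\Phi_n=\phi(p,x_n)+c\,s_n$ therefore satisfy
$$\Phi_{n+1}+c\,s_{n+1}\le\Phi_n\quad\text{for all large }n.$$

Thus $\{\Phi_n\}$ is eventually nonincreasing and $\sum s_n<\infty$. In particular, $s_n\to0$ and $\sum\lambda_{n-1}a_n^2<\infty$. As $\sum\lambda_n=\infty$, a subsequence of $\{x_n\}$ converges to $p$, and along it $\Phi_n\to\phi(p,p)=0$. By monotonicity the whole sequence $\{\Phi_n\}$ tends to $0$, and (2.3) gives $\kappa\|x_n-p\|^2\le\Phi_n\to0$. □

**Remark 3.3.** We note two features of the proof.

(1) Unlike (1.3), the quantity $\Phi_n$ is a sum of nonnegative terms. It needs no lower estimate, and boundedness of $\{x_n\}$ is never used.

(2) The inequality $a_{n+1}\le a_n+d_{n+1}$ pairs $\lambda_{n-1}$ with $a_n$, as in the definition of $s_n$. This is why no monotonicity of $\{\lambda_n\}$ and no bound on $\lambda_{n-1}/\lambda_n$ is required.

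## 4. Illustrations and applications

Once the iterates and $p$ exist, the proof uses only the strong monotonicity of the sum and the bound on $\|e_n\|$. It therefore also gives the following statement.

**Corollary 4.1.** *Let $E$, $L$ and $\{\lambda_n\}$ be as in Theorem 3.2. Let $M,N:E\to E^*$ be Lipschitz, and suppose that $L+M+N$ is strongly monotone and has a zero $p$. Then, for any $x_0,x_1\in E$ and any bounded real sequence $\{\theta_n\}$, the iterates*
$$x_{n+1}=(J+\lambda_nL)^{-1}\big(Jx_n-\lambda_n(M+N)x_n-\theta_n\lambda_{n-1}(Mx_n-Mx_{n-1})\big)$$
*converge to $p$ in norm.*

*Proof.* Inclusion (3.2) holds with the second term of $e_n$ multiplied by $\theta_n$. So $\|e_n\|\le K(\lambda_nd_{n+1}+\lambda_{n-1}d_n)$ for some constant $K$. The rest of the proof is unchanged, with $\eta$ the strong monotonicity constant of $L+M+N$. □

The choice $\theta_n=0$ is the plain forward-backward method. Under the hypotheses of Theorem 3.2, then, the reflection term is not needed for convergence.

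**Example 4.2.** Take $E=\ell_{3/2}$, which is 2-uniformly convex and uniformly smooth, and fix $b\in E^*=\ell_3$. Define
$$Lx=Jx-b,\qquad M=0,\qquad N(\xi_1,\xi_2,\xi_3,\xi_4,\dots)=(\xi_2,-\xi_1,\xi_4,-\xi_3,\dots).$$
The operator $L$ is strongly monotone, and it is maximal because it is continuous and everywhere defined. The linear operator $N\neq0$ satisfies $\|Nx\|_3\le\|x\|_{3/2}$ and $\langle x,Nx\rangle=0$. It is thus monotone and Lipschitz but not cocoercive, so Theorem 3.2 does not apply.

Lemma 2.4, applied to the zero operator and $F=J+N$, shows that $Jp+Np=b$ has a unique solution. By Corollary 4.1, the explicit iteration
$$x_{n+1}=J^{-1}\Big(\frac{Jx_n-\lambda_nNx_n+\lambda_nb}{1+\lambda_n}\Big),\qquad\lambda_n=\frac1{n+2},$$
converges to it in norm from every starting point.

**Conclusion:** Under its original hypotheses, the theorem of [1] follows from the basic proximal point inequality (3.3) and the single error estimate (3.4). The same two inequalities show that Lipschitz continuity of $M$ and $N$ suffices, provided that $L+M+N$ is strongly monotone and has a zero.
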